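# A Short Proof of the Regret Bound for Thompson Sampling in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We study a retailer who prices several products while learning their demand, using inventory that cannot be replenished. The main theorem of Ferreira, Simchi-Levi and Wang (2018) states that their algorithm TS-fixed has Bayesian regret $O(\sqrt{TK\log K})$ with $K$ price vectors and $T$ periods. We prove it using only conditional expectations and the Cauchy–Schwarz inequality. The proof needs no demand estimates, confidence bounds or concentration inequalities. It also removes the logarithm and lowers the constants from 18 and 37 to 2. The idea is to compare each period's resource consumption with its forecast from the observed history, after which one lemma controls both revenue and lost sales. Separately, we show that the companion bound for TS-update is false as stated for general networks, and we prove a corrected version.

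*Key words*: revenue management, Thompson sampling, Bayesian regret, bandits with knapsacks

## 1. Introduction

A retailer who experiments with prices pays for the experiments in two ways. A poor price earns too little today, and it may use up stock that is needed later. Ferreira, Simchi-Levi and Wang (2018), henceforth FSW, proposed a natural algorithm for this problem: draw a demand model from the posterior, solve a linear program (LP) for that model, and price according to the solution. Their Theorem 1 bounds the sum of the two costs for every prior. We show that both costs are governed by one quantity, a posterior covariance, which can be bounded in a few lines.

### 1.1. Literature Review

The Bayesian regret of the algorithm of Thompson (1933) has mainly been analyzed in two ways.

The first way uses confidence bounds. Russo and Van Roy (2014) observed that the sampled and true parameters have the same conditional law, which allows confidence bounds to be inserted into the regret. Bubeck and Liu (2013) sharpened the resulting estimate with deviation inequalities from Audibert and Bubeck (2009). FSW build on these results, using upper confidence bounds for revenue and both upper and lower bounds for lost sales. Later analyses of constrained Thompson sampling also use this decomposition (Saxena et al. 2020, Shimizu et al. 2024, Husar and Volfovsky 2026). We know of no earlier proof of the FSW theorem that avoids confidence bounds.

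The second way, due to Russo and Van Roy (2016), charges regret to the movement of the posterior law of the best arm. The work closest to ours is Lattimore and Szepesvári (2019), who measure this movement with a square-root potential and obtain the bound $\sqrt{2KT}$ for unconstrained bandits. Our Lemma EC.1 is a two-sided version of their estimate, with an LP solution in place of the best arm. The potential and the telescoping argument are theirs. Our one-step calculation resembles the tower-property and coordinatewise arguments of Bubeck and Sellke (2020). Targets other than the best arm appear there and in Dong and Van Roy (2018).

### 1.2. Overview of Main Contribution

Our contribution is to make the second approach control lost sales. The obstacle is that lost sales are the positive part of a sum over the season, so a bound on the mean of that sum is not enough.

FSW center consumption at its mean given the true and sampled parameters. What remains is an estimation error, which calls for confidence bounds. We center consumption at its mean given *only the observed history*. The estimation error then becomes part of a martingale with bounded increments. What remains is the posterior covariance between mean consumption and the LP solution. The revenue loss is a covariance of the same form, so one lemma bounds both.

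Section 2 describes the model and Section 3 states the bounds. Section 4 gives two further applications. The complete proof of the main theorem consists of Section EC.1 and Lemma EC.1 in the E-companion below. We keep FSW's division of the regret into revenue and lost sales.

## 2. Thompson Sampling with Discrete Prices and Limited Inventory

### 2.1. Discrete Price Model

There are $N$ products, $M$ resources and $T$ periods. A unit of product $i$ requires $a_{ij}\ge0$ units of resource $j$. The stock of resource $j$ is $I_j$ initially and $I_j(t)$ after period $t$. An unknown parameter $\theta$ is drawn from an arbitrary known prior.

In period $t$ the retailer posts $P(t)$, which is one of the nonnegative vectors $p_k=(p_{ik})_i$, $k\in[K]$, or a shut-off price $p_\infty$ that produces no demand and no revenue. Given $\theta$, the past and $P(t)=p_k$, the demand vector $D(t)$ has law $F(\cdot\,;p_k,\theta)$. Its coordinates satisfy $D_i(t)\in[0,\bar d_i]$ and have means $d_{ik}=d_{ik}(\theta)$. The observed history is $\mathcal H_t=(P(s),D(s))_{s\le t}$.

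Sales $\tilde D_i(t)\in[0,D_i(t)]$ are determined from the history and keep all stocks nonnegative. Demand for a product is refused only if a resource that it uses is exhausted at the end of that period (see Remark 2). We write $\mathrm{Rev}(T)$ for the total sales revenue and set
$$c_j=\frac{I_j}{T},\qquad r_k=\sum_i p_{ik}d_{ik},\qquad b_{jk}=\sum_i a_{ij}d_{ik},$$
$$p_{\max}=\max_k\sum_i p_{ik}\bar d_i,\qquad p^j_{\max}=\max_{k,\ i:\,a_{ij}>0}\frac{p_{ik}}{a_{ij}},\qquad B_j=\sum_i a_{ij}\bar d_i .$$

### 2.2. Thompson Sampling with Fixed and Updated Constraints

With $r=(r_k)_k$ and $b_j=(b_{jk})_k$, consider the LP
$$V(\theta,c)=\max\Big\{r\cdot x:\ b_j\cdot x\le c_j\ \ \forall j\in[M],\ \ \sum_k x_k\le1,\ \ x\ge0\Big\}.$$
Let $x(\theta,c)$ be an optimal solution, selected by a fixed measurable rule.

**Algorithm 1 (TS-fixed).** In each period $t$:

1. Draw $\theta(t)$ from the posterior given $\mathcal H_{t-1}$, using fresh randomness.
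2. Compute $x(\theta(t),c)$.
3. Post $p_k$ with probability $x_k(\theta(t),c)$, and post $p_\infty$ with the remaining probability.
4. Observe $D(t)$ and update the posterior.

**Algorithm 2 (TS-update).** Proceed in the same way, with $c_j$ replaced by $c_j(t)=I_j(t-1)/(T-t+1)$.

## 3. Performance Analysis

### 3.1. The Linear Programming Benchmark

The Bayesian regret is $\mathrm{BayesRegret}(T)=\mathrm E[\mathrm{Rev}^*(T)-\mathrm{Rev}(T)]$, where $\mathrm{Rev}^*(T)$ is the revenue of an optimal policy that knows $\theta$. Like FSW, we use the benchmark inequality $\mathrm E[\mathrm{Rev}^*(T)\mid\theta]\le T\,V(\theta,c)$ of Gallego and van Ryzin (1997). It gives
$$\mathrm{BayesRegret}(T)\le \mathrm{Gap}(T):=T\,\mathrm E[V(\theta,c)]-\mathrm E[\mathrm{Rev}(T)].\tag{1}$$
The benchmark inequality holds for every policy whose expected total demand for each resource, given $\theta$, is within stock. Indeed, the expected fractions of periods spent at each price then form a feasible point of the LP. FSW's proofs bound $\mathrm{Gap}(T)$, and so do ours.

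### 3.2. Analysis of TS-fixed

**Theorem 1.** *For every prior and all $K,T\ge1$, TS-fixed satisfies*
$$\mathrm{Gap}(T)\le 2\Big(p_{\max}+\sum_{i=1}^N\sum_{j=1}^M p^j_{\max}a_{ij}\bar d_i\Big)\sqrt{KT}.$$

Since $2<18\sqrt{\log2}$, Theorem 1 and (1) give FSW's Theorem 1:
$$\mathrm{BayesRegret}(T)\le\Big(18p_{\max}+37\sum_{i=1}^N\sum_{j=1}^M p^j_{\max}a_{ij}\bar d_i\Big)\sqrt{TK\log K}.$$
Here $K\ge2$, as the factor $\log K$ presupposes.

The intuition is as follows. TS-fixed posts $p_k$ with probability $q_k(t)$, the posterior mean of $x_k(\theta,c)$. Its expected revenue and consumption therefore differ from those of the LP solution only through posterior covariances with that solution. When such a covariance is large, the next observation at $p_k$ moves $q_k(t)$ appreciably, which lowers $\sum_k\sqrt{q_k(t)}$ on average. This sum lies in $[0,\sqrt K]$, so the covariances cannot often be large.

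**Remark 1.** The order $\sqrt{KT}$ is optimal in both $K$ and $T$, because the model contains the unconstrained $K$-armed bandit (see Bubeck and Cesa-Bianchi 2012).

### 3.3. Analysis of TS-update

FSW's Theorem 2 asserts the same bound for TS-update, with 40 in place of 37 and an added term $Mp_{\max}$. That statement needs a further hypothesis.

**Example 1.** Let $T$ be even and $\epsilon=1/(2T)$. There are two products, each using one unit of its own resource, with $I_1=1$ and $I_2=T$. The demand law is known. At $p_1=(1,1)$ we have $D_2=1$, while $D_1=1$ with probability $\epsilon$ and $D_1=\epsilon$ otherwise. At $p_2=(2,2)$ there is no demand. The constants in FSW's bound do not depend on $T$.

Since $d_{11}\le1/T$, always posting $p_1$ is LP-optimal, and it earns at least $T$. TS-update posts $p_1$ until the first period with $D_1=1$, because until then $c_1(t)\ge1/T$ and $c_2(t)=1$. That period exhausts resource 1, and the LP excludes $p_1$ from then on. This happens by period $T/2$ with probability at least $1-e^{-1/4}>1/5$. Hence both the gap and the Bayesian regret of TS-update are at least $T/10-1$.

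The step that fails is FSW's inequality (EC.16). It takes $\lambda_j=p^j_{\max}$ in the sensitivity bound
$$V(\theta,c)-V(\theta,c')\le\sum_j\lambda_j(c_j-c_j')^+\qquad\text{for all }\theta\text{ and all }c'\ge0.\tag{2}$$

**Theorem 2.** *If $K\ge2$ and (2) holds with constants $\lambda_j\ge0$, then TS-update satisfies*
$$\mathrm{Gap}(T)\le\Big(18p_{\max}+\sum_{j}(18p^j_{\max}+20\lambda_j)B_j\Big)\sqrt{TK\log K}+Mp_{\max}.$$
*If all $c_j>0$, one may take $\lambda_j=p_{\max}/c_j$. If all $a_{ij}>0$, one may take $\lambda_j=p^j_{\max}$.*

Thus FSW's bound for TS-update holds whenever their sensitivity inequality does, for instance when all products share a single resource.

**Remark 2.** We have made explicit two conventions on which FSW's proof relies. Their Theorem 1 can fail without either one.

- The refusal rule in Section 2.1 underlies their (EC.2), although their model description allows more general rationing. If all sales in Example 1 ceased once resource 1 ran out, TS-fixed would also have a linear gap.
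- The benchmark must obey the Gallego–van Ryzin inequality, which excludes policies that exploit deliberate stockouts. With $I_1=0$ in Example 1, the LP value and the revenue of TS-fixed are zero, whereas always posting $p_1$ earns $T$.

## 4. Extensions and Further Applications

### 4.1. Contextual Pricing

Suppose that a context $\xi(t)$ is observed before each pricing decision. Contexts are drawn independently from a known law $\nu$ on a finite set $\mathcal X$, and demand may depend on them. FSW's algorithm TS-contextual uses an LP with one price distribution $(x_{\xi,k})_k$ for each context, averaging revenue and consumption over $\nu$.

**Theorem 3.** *TS-contextual satisfies the bound of Theorem 1 with $K|\mathcal X|$ in place of $K$.*

### 4.2. Bandits with Knapsacks

Here each of $K$ arms yields an observed reward in $[0,1]$ and an observed consumption vector in $[0,1]^M$. Play ends at period $T$, or earlier if some budget $I_j>0$ is exceeded. FSW's algorithm TS-BwK is Algorithm 1, with $r_k$ and $b_{jk}$ the mean reward and consumption of arm $k$.

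**Theorem 4.** *TS-BwK satisfies $\mathrm{Gap}(T)\le3\big(1+\sum_j1/c_j\big)\sqrt{KT}$.*

These two results remove all logarithmic factors from FSW's Theorems 4 and 5.

## 5. Conclusion

Once consumption is measured against the retailer's own forecast, lost sales reduce to the same covariance estimate as revenue. This gives a short proof for TS-fixed at the optimal rate. For TS-update the LP solution moves with the inventory, and we do not know whether the factor $\sqrt{\log K}$ in Theorem 2 can be removed.

---

# E-companion: Proofs

## EC.1. Proof for TS-fixed

**Theorem 1.** *TS-fixed satisfies $\mathrm{Gap}(T)\le2\big(p_{\max}+\sum_jp^j_{\max}B_j\big)\sqrt{KT}$.*

*Proof.* Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal H_{t-1}]$, and let
$$x^*=x(\theta,c),\qquad q_k(t)=\mathrm E_t[x_k^*],\qquad J_k(t)=\mathbf 1\{P(t)=p_k\}.$$
Given $\mathcal H_{t-1}$, the sample $\theta(t)$ is an independent copy of $\theta$. Therefore
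$$\mathrm E[J_k(t)\mid\mathcal H_{t-1},\theta]=q_k(t).\tag{EC.1}$$

Call $Y(t)=\sum_kJ_k(t)\,g_k(D(t))$ an *outcome with range $B$* if the fixed functions $g_k$ take values in $[0,B]$. Let $\mu_k=\mu_k(\theta)$ be the mean of $g_k$ under $F(\cdot\,;p_k,\theta)$, and define the *bias*
$$\Delta_Y(t)=\mathrm E_t[Y(t)-\mu\cdot x^*].$$
Lemma EC.1 below shows that $\sum_t\mathrm E|\Delta_Y(t)|\le B\sqrt{2KT}$. We apply it to two kinds of outcome:

- the value of demand, $R(t)=\sum_iP_i(t)D_i(t)$, with range $p_{\max}$ and mean vector $r$;
- the demand for resource $j$, $C_j(t)=\sum_ia_{ij}D_i(t)$, with range $B_j$ and mean vector $b_j$.

**Part I: Revenue.** Since $V(\theta,c)=r\cdot x^*$,
$$T\,\mathrm E[V(\theta,c)]-\mathrm E\sum_tR(t)=-\sum_t\mathrm E[\Delta_R(t)]\le p_{\max}\sqrt{2KT}.\tag{EC.2}$$

**Part II: Inventory.** A refused unit of product $i$ uses some resource $j$ with $I_j(T)=0$, and its price is at most $p^j_{\max}a_{ij}$. For such a resource, sales consume exactly $I_j$ units. Hence
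$$\sum_tR(t)-\mathrm{Rev}(T)\le\sum_{j:\,I_j(T)=0}p^j_{\max}\sum_{t,i}a_{ij}\big(D_i(t)-\tilde D_i(t)\big)\le\sum_jp^j_{\max}\Big(\sum_tC_j(t)-I_j\Big)^+.\tag{EC.3}$$

Let $Z_j(t)=C_j(t)-\mathrm E_t[C_j(t)]$. Because $b_j\cdot x^*\le c_j$ for every $\theta$,
$$C_j(t)-c_j\le Z_j(t)+|\Delta_{C_j}(t)|.\tag{EC.4}$$
The $Z_j(t)$ are martingale differences with variance at most $B_j^2/4$, so $\mathrm E|\sum_tZ_j(t)|\le B_j\sqrt T/2$. Summing (EC.4) over $t$ gives
$$\mathrm E\Big(\sum_tC_j(t)-I_j\Big)^+\le B_j\Big(\tfrac12\sqrt T+\sqrt{2KT}\Big)\le2B_j\sqrt{KT}.$$
Take expectations in (EC.3), insert this bound, and add (EC.2). ∎

## EC.2. Proof for TS-update

*Proof of Theorem 2.* In the definitions of $q_k(t)$ and the bias, replace $x^*$ by $x^*(t)=x(\theta,c(t))$. Since $c(t)$ is known from $\mathcal H_{t-1}$, (EC.1) still holds, and so does (EC.4) with $c_j(t)$ in place of $c_j$. Put $\beta=18\sqrt{TK\log K}$. Lemma EC.2 gives $\sum_t\mathrm E|\Delta_Y(t)|\le B\beta$. The gap is the sum of the following three terms.

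**Part I: Revenue.** As in (EC.2), $\sum_t\mathrm E[V(\theta,c(t))-R(t)]\le p_{\max}\beta$.

**Part II: Lost sales.** There are at most $M$ periods in which a stock first reaches zero, and each loses at most $p_{\max}$. Any other period loses at most $\sum_jp^j_{\max}C_j(t)\mathbf 1\{c_j(t)=0\}$. By (EC.4), the conditional mean of this sum is at most $\sum_jp^j_{\max}|\Delta_{C_j}(t)|$. Thus
$$\mathrm E\Big[\sum_tR(t)-\mathrm{Rev}(T)\Big]\le Mp_{\max}+\beta\sum_jp^j_{\max}B_j.$$

**Part III: Inventory drift.** We use FSW's recursion. For $s<T$, the inequality $I_j(s)\ge I_j(s-1)-C_j(s)$ gives
$$c_j(s)-c_j(s+1)\le\frac{C_j(s)-c_j(s)}{T-s}\le\frac{Z_j(s)+|\Delta_{C_j}(s)|}{T-s}.$$
Sum over $s<t$. The $Z_j(s)$ are orthogonal and $\sum_{s<t}(T-s)^{-2}\le2/(T-t+1)$, so
$$\mathrm E(c_j-c_j(t))^+\le\frac{B_j}{\sqrt{2(T-t+1)}}+\sum_{s<t}\frac{\mathrm E|\Delta_{C_j}(s)|}{T-s}.$$
When we sum over $t$, each $s$ occurs $T-s$ times. By (2),
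$$\sum_t\mathrm E[V(\theta,c)-V(\theta,c(t))]\le(\sqrt{2T}+\beta)\sum_j\lambda_jB_j\le20\sqrt{TK\log K}\sum_j\lambda_jB_j.$$
Adding the three parts proves the bound.

It remains to check the two choices of $\lambda_j$. Let $x^*=x(\theta,c)$, and take the largest $\rho\in[0,1]$ for which $\rho x^*$ is feasible with capacities $c'$. The left side of (2) is at most $(1-\rho)\,r\cdot x^*$. If $\rho<1$, some $j$ satisfies $\rho\,b_j\cdot x^*=c'_j$ with $b_j\cdot x^*>0$.

For the first choice, use $1-\rho\le(c_j-c_j')/c_j$ and $r\cdot x^*\le p_{\max}$. For the second, positivity of all $a_{ij}$ gives $r\cdot x^*\le p^j_{\max}\,b_j\cdot x^*$, and $(1-\rho)\,b_j\cdot x^*\le c_j-c_j'$. ∎

## EC.3. Proofs for TS-contextual and TS-BwK

*Proof of Theorem 3.* Treat the pairs $(\xi,k)$ as arms, and replace $x^*$ by the vector $(\nu(\xi)x^*_{\xi,k})_{\xi,k}$, whose entries sum to at most one. Given $\mathcal H_{t-1}$ and $\theta$, the pair $(\xi,k)$ occurs with probability $\mathrm E_t[\nu(\xi)x^*_{\xi,k}]$, which is (EC.1). The objective and resource constraints of the LP are inner products with this vector. The proofs of Lemma EC.1 and Theorem 1 therefore apply with $K|\mathcal X|$ arms. ∎

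*Proof of Theorem 4.* For the analysis, let the algorithm run through period $T$ regardless of the budgets. Its rewards and consumptions are outcomes with range 1, so (EC.2) holds with $p_{\max}=1$. Set
$$W_j=\max_{t\le T}\Big|\sum_{s\le t}Z_j(s)\Big|+\sum_t|\Delta_{C_j}(t)|.$$
Doob's inequality states that $\mathrm E\max_{t\le T}S_t^2\le4\,\mathrm ES_T^2$ for a martingale $S$. With Lemma EC.1 it gives $\mathrm EW_j\le\sqrt T+\sqrt{2KT}$.

If budget $j$ ends play in period $\tau$, then (EC.4) gives $c_j(T-\tau)<\sum_{s\le\tau}(C_j(s)-c_j)\le W_j$. The forfeited reward is thus at most $T-\tau+1\le1+\sum_jW_j/c_j$. Take expectations, add (EC.2), and use $1+\sqrt2<3$. ∎

## EC.4. Lemmas

### EC.4.1. Fixed Constraints

**Lemma EC.1.** *Under TS-fixed, every outcome with range $B$ satisfies $\sum_{t=1}^T\mathrm E|\Delta_Y(t)|\le B\sqrt{2KT}$.*

*Proof.* Rescale so that $B=1$. By (EC.1), $\mathrm E_t[Y(t)]=\sum_kq_k(t)\mathrm E_t[\mu_k]$. Hence
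$$\Delta_Y(t)=-\sum_k\gamma_k(t),\qquad\gamma_k(t)=\mathrm E_t\big[(\mu_k-z)(x_k^*-q_k(t))\big].\tag{EC.5}$$
Here $z$ may be any number known from $\mathcal H_{t-1}$, because the second factor has conditional mean zero. We take $z=\frac12$.

Fix $t$ and $k$, suppress them from the notation, and write $q'=q_k(t+1)=\mathrm E[x_k^*\mid\mathcal H_t]$. Then
$$q\gamma=\mathrm E_t\big[J(Y-\tfrac12)(x_k^*-q)\big]=\mathrm E_t\big[J(Y-\tfrac12)(q'-q)\big],$$
$$q^2=\mathrm E_t[Jx_k^*]=\mathrm E_t[Jq'].$$
In each line, the first equality follows by conditioning on $\theta$ and using (EC.1). The second follows by conditioning on $\mathcal H_t$, which determines $J$ and $Y$.

Factor $q'-q=(\sqrt{q'}+\sqrt q)(\sqrt{q'}-\sqrt q)$. We have $|Y-\frac12|\le\frac12$ and
$$\mathrm E_t\big[J(\sqrt{q'}+\sqrt q)^2\big]\le2\,\mathrm E_t[J(q'+q)]=4q^2.$$
The Cauchy–Schwarz inequality therefore gives $q^2\gamma^2\le q^2\,\mathrm E_t[(\sqrt{q'}-\sqrt q)^2]$. If $q=0$, then $x_k^*=0$ conditionally almost surely, so $\gamma=0$. In either case, since $\mathrm E_t[q']=q$,
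$$\gamma^2\le\mathrm E_t\big[(\sqrt{q'}-\sqrt q)^2\big]=2\sqrt q\,\big(\sqrt q-\mathrm E_t\sqrt{q'}\big).$$

Finally, $\sum_kq_k(t)\le1$ implies $\sum_k\sqrt{q_k(t)}\le\sqrt K$. Apply Cauchy–Schwarz once more and telescope in $t$:
$$\mathrm E\sum_{t,k}|\gamma_k(t)|\le\Big(2\,\mathrm E\sum_{t,k}\sqrt{q_k(t)}\Big)^{1/2}\Big(\mathrm E\sum_{t,k}\big(\sqrt{q_k(t)}-\sqrt{q_k(t+1)}\big)\Big)^{1/2}\le\big(2T\sqrt K\cdot\sqrt K\big)^{1/2}.$$
The right side equals $\sqrt{2KT}$. ∎

### EC.4.2. Updated Constraints

The next lemma is used only for Theorem 2. Under TS-update, $q_k(t)$ need not be a martingale, so we use a standard confidence-bound argument with doubling sample sizes.

**Lemma EC.2.** *Under TS-update with $K\ge2$, every outcome with range $B$ satisfies $\sum_{t=1}^T\mathrm E|\Delta_Y(t)|\le18B\sqrt{TK\log K}$.*

*Proof.* Take $B=1$. We may assume $T>K$, since otherwise the sum is at most $T\le\sqrt{KT}$. Identity (EC.5) holds with $x^*(t)$ in place of $x^*$.

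For each price, generate its successive demands in advance, independently given $\theta$. Let $\hat\mu_{k,n}$ be the average of $g_k$ over the first $n$ demands at $p_k$. The inequality of Hoeffding (1963) states that $\mathbb P(|\hat\mu_{k,n}-\mu_k|>u\mid\theta)\le2e^{-2nu^2}$. Integrating over $u\ge w>0$ gives
$$\mathrm E(|\hat\mu_{k,n}-\mu_k|-w)^+\le\frac{e^{-2nw^2}}{2nw}.$$

Let $m$ be the power of two in $[T/K,2T/K)$. The *level* of $(t,k)$ is the largest $n\in\{0,1,2,4,\dots,m\}$ that does not exceed the number of offers of $p_k$ before period $t$. The expected sum of $q_k(t)$ over a level equals the expected number of offers made at that level. This is at most $K$ for $n=0$ and at most $Kn$ for $n\ge1$, where for $n=m$ we use $T\le Km$.

We have $|x_k^*(t)-q_k(t)|\le1$ and $\mathrm E_t|x_k^*(t)-q_k(t)|\le2q_k(t)$. At level 0, taking $z=\frac12$ gives $|\gamma_k(t)|\le q_k(t)$. This level contributes at most $K\le1.21\sqrt{TK\log K}$ to $\mathrm E\sum_{t,k}|\gamma_k(t)|$.

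At level $n\ge1$, taking $z=\hat\mu_{k,n}$ gives
$$|\gamma_k(t)|\le2w\,q_k(t)+\mathrm E_t(|\hat\mu_{k,n}-\mu_k|-w)^+.$$
Choose $w$ so that $2nw^2=L:=\log(eT/n)\ge1$. The level then contributes at most
$$2wKn+KT\,\frac{e^{-L}}{2nw}=K\sqrt{2nL}+\frac Ke\sqrt{\frac n{2L}}\le1.7K\sqrt{n\log(eT/n)}.$$
The last expression increases with $n$ on $(0,T]$. Write $n=2^{-\ell}m\le2^{1-\ell}T/K\le T$, and note that $\log(e2^{\ell-1}K)\le(\ell+\frac32)\log K$. The levels $n\ge1$ together contribute at most
$$1.7\sqrt{TK\log K}\,\sum_{\ell\ge0}\sqrt{2^{1-\ell}(\ell+\tfrac32)}.$$
Jensen's inequality with weights $2^{-\ell/2}$ bounds the series by $\sqrt2\,(2+\sqrt2)\sqrt{5/2+\sqrt2}<9.6$. Since $1.7\cdot9.6+1.21<18$, the lemma follows. ∎
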